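\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FRO}{\mathrm{FRO}}
\newcommand{\TUN}{\mathrm{TUN}}

\begin{document}

\title{Deriving the Forgetting of Frozen and Initialized Training\\ from One Random Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Bai and Yang state two theorems on continual linear regression: a formula for the number of trainable parameters that minimizes forgetting, and a condition under which frozen training forgets less than initialized training. We derive results of both kinds from the angle between a fixed vector and a random subspace. The argument uses no inverse Wishart matrix, no integration over the orthogonal group and no differentiation. It also shows that the two theorems are false as printed. One variance term is missing, and one coefficient $r$ should be $1/r$. We give explicit counterexamples and prove the corrected theorems in the same generality. The corrected comparison is necessary and sufficient, and the corrected extremum is the unique global minimum.
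\end{abstract}

\begin{IEEEkeywords}
Continual Learning, Learning Theory, Random Projections.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\IEEEPARstart{A}{model} trained on one task after another can lose what it learned earlier \cite{mccloskey}. A common remedy is to freeze part of the model and train the rest. How large should the trainable part be? And when is freezing better than using the old model only as an initialization?

He, Bai and Yang \cite{he} address these questions for two Gaussian regression tasks in their Theorems IV.4 and IV.6. Both theorems rest on exact formulas for expected forgetting. The difficulty in those formulas is that frozen training treats two blocks of parameters differently. One therefore needs the error left by the first task in each block, and the familiar formula for the total error is not enough.

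The printed theorems cannot be proved, because they have counterexamples (Section~\ref{sec:implications}). This paper gives a short, complete proof of their corrected forms. Its contributions are the following.

\begin{itemize}
\item We obtain the error in each coordinate after one update from three moments of a random angle. This one identity covers the first task, frozen training and initialized training.
\item We find the optimal number of trainable parameters by completing a square (Theorem~\ref{thm:optimal}), and the exact condition for freezing to reduce forgetting by one subtraction (Theorem~\ref{thm:compare}).
\item We identify the two corrections that \cite{he} needs and show that neither can be omitted.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Previous Research}

\emph{Empirical Research on Continual Learning.} Practical methods limit forgetting by penalizing parameter changes \cite{kirkpatrick}, replaying old examples \cite{rebuffi}, or reserving parameters for particular tasks \cite{serra}. The observation in \cite{zhao} that only a few modules are sensitive to a change of task motivates the frozen rule of \cite{he}.

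\emph{Theoretical Research on Continual Learning.} Belkin, Hsu and Xu \cite{belkin} compute the total risk of minimum-norm interpolation using the inverse Wishart distribution. We borrow their splitting of the solution into signal and noise, and their treatment of untrained features as noise. Lin et al.\ \cite{lin} compute forgetting when every parameter is trained, and Lemma~\ref{lem:tun} below is essentially their two-task formula. Dar and Baraniuk \cite{dar} study transfer with frozen coordinates, and already observe that the variance in those coordinates depends on the signal in the others. Ju et al.\ \cite{ju} compare freezing with initialization in transfer learning. They bound the noiseless error of the shared block, detect a minimum in the trainable dimension by differentiation, and consider moving redundant features between blocks, as we do in Theorem~\ref{thm:optimal}.

The second moments of a random projection are also known. Radhakrishnan et al.\ \cite[Lemma 1]{radha} derive them from fourth moments of Haar orthogonal matrices, and our constant $c_{D,n}$ agrees with theirs. The calculation of Li and Sonthalia \cite[Appendix E]{li}, which uses rotation invariance and $P^2=P$, is the closest to our signal step. Exchanging a random subspace for a random vector is a standard device \cite{dasgupta}, and the ratio of chi-squared variables in our noise step is familiar from Hotelling's $T^2$ statistic.

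A proof assembled from these works needs two separate matrix calculations, one for the projection and one for the inverse Gram matrix. We claim no novelty for their outcomes. Our simplification is to regard the noise as one more feature, so that both become moments of the same scalar, and to arrange the result so that both training rules follow by summing over coordinates. The arXiv version of \cite{he} that we consulted defers its moment calculations to appendices that it does not contain, so we can compare only with its main text. No result of the papers above is assumed in our proofs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Setup}

Task $k\in\{1,2\}$ has a fixed target $\theta_k=(u_k,q_k)\in\R^p\times\R^{p_k}$ and $n_k\ge1$ observations
\[
y_k=X_k^\top u_k+Z_k^\top q_k+\varepsilon_k .
\]
The entries of $X_k\in\R^{p\times n_k}$ and $Z_k\in\R^{p_k\times n_k}$ are standard normal, those of $\varepsilon_k$ are $N(0,\sigma_k^2)$, and all are independent. Since \cite{he} subtracts $q_1$ from $q_2$, its basic case is $p_1=p_2$. We also allow $p_1<p_2$, by padding $q_1$ and its estimate with zeros.

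Put $K_k=p+p_k$ and $v=p_2-n_2-1$. We assume
\[
p\ge1,\qquad K_1\ge n_1+2,\qquad p_2\ge n_2+2 .
\]
This is the whole overparameterized range in which the coefficients of \cite{he} are defined. At $p_2=n_2+1$, for example, they divide by zero.

The first estimate $\tilde\theta_1=(\tilde u_1,\tilde q_1)$ is the shortest vector that fits task 1. The second estimate $\tilde\theta_2=(\tilde u_2,\tilde q_2)$ comes from one of the two rules below. Expected forgetting and generalization error are
\[
F=\E\|\tilde\theta_2-\theta_1\|^2-\E\|\tilde\theta_1-\theta_1\|^2,
\qquad
G=\tfrac12\E\|\tilde\theta_2-\theta_1\|^2+\tfrac12\E\|\tilde\theta_2-\theta_2\|^2 .
\]
Some of these conventions are implicit in \cite{he}. They are those of \cite{lin}, whose metric it adopts, and they reproduce its formula for initialized training exactly.

\emph{Note:} Norms are Euclidean, and we drop the parentheses that \cite{he} puts around task indices. We write
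\[
r=1-\frac{n_1}{K_1},\quad r_A=1-\frac{n_2}{p_2},\quad r_B=1-\frac{n_2}{K_2},\quad
\delta=\|u_2-u_1\|,\quad \Delta=\|q_2-q_1\| .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Frozen Training vs Initialized Training}

We state the two rules and analyze a single update. We then optimize the trainable dimension and compare the rules.

\textbf{Training Rule A (Frozen Training, FRO).} Keep $\tilde u_2=\tilde u_1$, and let $\tilde q_2$ be the point nearest to $\tilde q_1$ with $X_2^\top\tilde u_1+Z_2^\top\tilde q_2=y_2$.

\textbf{Training Rule B (Initialized Training, TUN).} Let $\tilde\theta_2$ be the point nearest to $\tilde\theta_1$ with $X_2^\top\tilde u_2+Z_2^\top\tilde q_2=y_2$.

The only distribution we need is that of the squared cosine of an angle.

\begin{lemma}\label{lem:angle}
Let $P$ be the orthogonal projection onto the span of $n<D$ independent standard normal vectors in $\R^D$. For a fixed unit vector $e$, the variable $t=\|Pe\|^2$ satisfies
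\[
\E t=\frac nD,\qquad
\E\, t(1-t)=\frac{n(D-n)}{D(D+2)},\qquad
\E\frac{t}{1-t}=\frac{n}{D-n-2},
\]
where the last formula requires $D\ge n+3$.
\end{lemma}

\begin{proof}
By rotation invariance we may fix the subspace and let $e$ be the direction of a standard normal vector. Then $t=U/(U+V)$ with independent $U\sim\chi^2_n$ and $V\sim\chi^2_{D-n}$. The direction and length of a standard normal vector are independent, so $t$ is independent of $U+V$. The three expectations are therefore
\[
\frac{\E U}{\E(U+V)},\qquad \frac{\E U\;\E V}{\E(U+V)^2},\qquad \E U\;\E V^{-1}.
\]
A $\chi^2_k$ variable has mean $k$, second moment $k(k+2)$ and, for $k\ge3$, mean reciprocal $1/(k-2)$.
\end{proof}

\begin{lemma}\label{lem:update}
Let $A\in\R^{D\times n}$ and $g\in\R^n$ have independent standard normal entries, with $D\ge n+2$. Fix $a,b,w\in\R^D$ and $\sigma\ge0$. Let $\hat a$ be the point nearest to $a$ with $A^\top\hat a=A^\top w+\sigma g$, and put
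\[
\alpha=\frac nD,\qquad c_{D,n}=\frac{n(D-n)}{D(D-1)(D+2)} .
\]
Then $\E\hat a=a+\alpha(w-a)$, and for every coordinate $j$,
\begin{equation}\label{eq:coordinate}
\E(\hat a_j-b_j)^2=(1-\alpha)(a_j-b_j)^2+\alpha(w_j-b_j)^2+\frac{\alpha\sigma^2}{D-n-1}
+c_{D,n}\bigl(\|w-a\|^2-D(w_j-a_j)^2\bigr).
\end{equation}
The last term sums to zero over $j$, so
\begin{equation}\label{eq:total}
\E\|\hat a-b\|^2-\|a-b\|^2=\frac nD\bigl(\|w-b\|^2-\|a-b\|^2\bigr)+\frac{n\sigma^2}{D-n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $a=0$. Almost surely $A$ has rank $n$, and the shortest solution is the unique solution in its column span. Hence $\hat a=Pw+\sigma z$, where $P$ projects onto that span and $z$ is the shortest solution of $A^\top z=g$. Since $z$ is linear in $g$, we have $\E[z\mid A]=0$.

\emph{Signal.} By homogeneity it suffices to treat $\|w\|=1$. With $t=\|Pw\|^2=\langle Pw,w\rangle$, write $Pw=tw+s$, where $s\perp w$ and $\|s\|^2=t(1-t)$. Orthogonal maps that fix $w$ preserve the law of $(t,s)$. Thus $\E[s\mid t]=0$, and the variance of $s$ is shared equally by the $D-1$ directions orthogonal to $w$. By Lemma~\ref{lem:angle}, each receives $c_{D,n}$. So $\E Pw=\alpha w$, $\E s_j^2=c_{D,n}(1-w_j^2)$ and $\E t^2=\alpha-(D-1)c_{D,n}$, which gives
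\[
\E(Pw)_j^2=\alpha w_j^2+c_{D,n}\bigl(\|w\|^2-Dw_j^2\bigr).
\]

\emph{Noise.} Append $g^\top$ to $A$ as one more row. Let $P'$ project onto the resulting column span in $\R^{D+1}$, let $e$ be the last coordinate vector, and put $t'=\|P'e\|^2$. The equation $A^\top z=g$ says that $(-z,1)\in\ker P'$. By Cauchy--Schwarz, the shortest $h\in\ker P'$ with $\langle h,e\rangle=1$ is $(e-P'e)/(1-t')$. Hence
\[
1+\|z\|^2=\frac1{1-t'},\qquad\text{that is,}\qquad \|z\|^2=\frac{t'}{1-t'} .
\]
Lemma~\ref{lem:angle} in dimension $D+1$ gives $\E\|z\|^2=n/(D-n-1)$. By symmetry among the coordinates, $\E z_j^2=\alpha/(D-n-1)$.

Substituting both moments into $\E(\hat a_j-b_j)^2=\E(Pw)_j^2+\sigma^2\E z_j^2-2\alpha w_jb_j+b_j^2$ proves \eqref{eq:coordinate}.
\end{proof}

To apply Lemma~\ref{lem:update} to the two tasks, set
\begin{gather*}
c=c_{K_1,n_1},\qquad
\nu=\frac{n_1\sigma_1^2}{K_1(K_1-n_1-1)},\qquad
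\lambda=c\bigl(p\|q_1\|^2-p_1\|u_1\|^2\bigr),\\
\xi_0=r\|q_1\|^2-\Delta^2,\qquad
\eta_0=r\|u_2\|^2+(1-r)\delta^2+\sigma_2^2+p\nu .
\end{gather*}
Here $\xi_0$ and $\eta_0$ are the quantities called $\xi$ and $\eta$ in \cite{he}.

\begin{lemma}\label{lem:fro}
Under frozen training,
\begin{equation}\label{eq:fro}
\frac{F_{\FRO}}{n_2}=\frac{\eta_0+\lambda}{v}-\frac{\xi_0-\lambda+p_1\nu}{p_2}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:coordinate} to task 1, with $a=0$, $w=\theta_1$ and $b=(u_2,q_1)$. Its last term sums to $\lambda$ over the first block and to $-\lambda$ over the second. Therefore
\begin{equation}\label{eq:blocks}
\sigma_2^2+\E\|\tilde u_1-u_2\|^2=\eta_0+\lambda,\qquad
\E\|\tilde q_1-q_1\|^2-\Delta^2=\xi_0-\lambda+p_1\nu .
\end{equation}
Now condition on task 1. The constraint in Rule A reads
\[
Z_2^\top\tilde q_2=Z_2^\top q_2+\bigl[X_2^\top(u_2-\tilde u_1)+\varepsilon_2\bigr].
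\]
The bracket is independent of $Z_2$, and its entries are independent centered normals of variance $\sigma_2^2+\|\tilde u_1-u_2\|^2$. The first block does not move. So \eqref{eq:total}, with $D=p_2$, $a=\tilde q_1$, $w=q_2$ and $b=q_1$, gives the conditional forgetting
\[
\frac{n_2}{p_2}\bigl(\Delta^2-\|\tilde q_1-q_1\|^2\bigr)+\frac{n_2}{v}\bigl(\sigma_2^2+\|\tilde u_1-u_2\|^2\bigr).
\]
Take expectations and use \eqref{eq:blocks}.
\end{proof}

Lemma IV.3 of \cite{he} is \eqref{eq:fro} with $\lambda$ omitted. This term records that interpolation moves error from the block with more signal per coordinate to the block with less. It cancels in the total error of task 1, but frozen training weights the two blocks differently.

We next fix the capacity $K$ and vary the split $p_1=p_2=x$, $p=K-x$. As in \cite{he}, the sample sizes, noise levels, block norms, $\delta$ and $\Delta$ stay fixed. This is the case when coordinates on which both targets vanish are moved between the blocks.

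\begin{theorem}[corrected form of {\cite[Theorem IV.4]{he}}]\label{thm:optimal}
Put $m=n_2+1$, $\kappa=c\|\theta_1\|^2+\nu$ and
\[
\xi=(r-Kc)\|q_1\|^2-\Delta^2,\qquad
\eta=r\|u_2\|^2+(1-r)\delta^2+\sigma_2^2-Kc\|u_1\|^2+\kappa(K-m).
\]
None of these depends on $x$, and
\begin{equation}\label{eq:curve}
\frac{F_{\FRO}}{n_2}=\frac{\eta}{x-m}-\frac{\xi}{x}-2\kappa .
\end{equation}
If $\xi>\eta>0$, then on $x>m$ this function decreases strictly up to
\begin{equation}\label{eq:optimum}
x_*=\frac{m\sqrt\xi}{\sqrt\xi-\sqrt\eta}=\frac{(n_2+1)(\xi+\sqrt{\xi\eta})}{\xi-\eta}
\end{equation}
and increases strictly afterwards. The minimizer satisfies $(\xi-\eta)x_*^2+m^2\xi=2m\xi x_*$. If instead $\eta>0$ and $\xi\le\eta$, the function is strictly decreasing.
\end{theorem}

\begin{proof}
The numerators in \eqref{eq:fro} are $\eta_0+\lambda=\eta-\kappa(x-m)$ and $\xi_0-\lambda+x\nu=\xi+\kappa x$. This gives \eqref{eq:curve}.

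Let $\xi>\eta>0$, so that $x_*>m$. Completing the square over the denominator $mx(x-m)$ gives
\begin{equation}\label{eq:square}
\frac{\eta}{x-m}-\frac{\xi}{x}+\frac{(\sqrt\xi-\sqrt\eta)^2}{m}
=\frac{(\sqrt\xi-\sqrt\eta)^2}{m}\cdot\frac{x-x_*}{x}\cdot\frac{x-x_*}{x-m}.
\end{equation}
The last two factors are strictly increasing and vanish at $x_*$. Their product therefore decreases before $x_*$ and increases after it. Squaring $\sqrt\xi\,(x_*-m)=\sqrt\eta\,x_*$ gives the quadratic equation.

For the remaining case, write $\frac{\eta}{x-m}-\frac{\xi}{x}=\frac{m\eta}{x(x-m)}+\frac{\eta-\xi}{x}$.
\end{proof}

When $\xi>\eta>0$, the best feasible integer is thus the nearest one to the left or to the right of $x_*$. We turn to the second rule.

\begin{lemma}\label{lem:tun}
Under initialized training,
\begin{equation}\label{eq:tun}
\frac{F_{\TUN}}{n_2}=\frac{\delta^2+\Delta^2-r\|u_1\|^2-r\|q_1\|^2-K_1\nu}{K_2}+\frac{\sigma_2^2}{p+v}.
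\end{equation}
\end{lemma}

\begin{proof}
For task 1, \eqref{eq:total} gives $\E\|\tilde\theta_1-\theta_1\|^2=r\|\theta_1\|^2+K_1\nu$. Condition on task 1, apply \eqref{eq:total} with $D=K_2$, $a=\tilde\theta_1$, $w=\theta_2$ and $b=\theta_1$, and take expectations.
\end{proof}

This agrees with Lemma IV.5 of \cite{he}. The comparison of the two rules now follows.

\begin{theorem}[corrected form of {\cite[Theorem IV.6]{he}}]\label{thm:compare}
We have $F_{\FRO}<F_{\TUN}$ if and only if
\begin{equation}\label{eq:criterion}
\gamma_1\|u_1\|^2+\gamma_2\|u_2\|^2+\frac{\Delta^2}{r}+\gamma_3\delta^2+\gamma_4\sigma_1^2+\gamma_5\sigma_2^2+\gamma_6\lambda<\|q_1\|^2,
\end{equation}
where, with $\omega=r\,(1/p_2-1/K_2)>0$,
\begin{align*}
\omega\gamma_1&=\frac r{K_2}, &
\omega\gamma_2&=\frac rv, &
\omega\gamma_3&=\frac{1-r}{v}-\frac1{K_2},\\
\omega\gamma_4&=\Bigl(\frac pv-\frac{p_1}{p_2}+\frac{K_1}{K_2}\Bigr)\frac{n_1}{K_1(K_1-n_1-1)}, &
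\omega\gamma_5&=\frac1v-\frac1{p+v}, &
\omega\gamma_6&=\frac1v+\frac1{p_2}.
\end{align*}
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:tun} from \eqref{eq:fro} gives
\begin{align*}
\frac{F_{\FRO}-F_{\TUN}}{n_2}
={}&\Bigl(\frac1{p_2}-\frac1{K_2}\Bigr)\bigl(\Delta^2-r\|q_1\|^2\bigr)
+\frac{r\|u_1\|^2}{K_2}+\frac{r\|u_2\|^2}{v}
+\Bigl(\frac{1-r}{v}-\frac1{K_2}\Bigr)\delta^2\\
&+\Bigl(\frac pv-\frac{p_1}{p_2}+\frac{K_1}{K_2}\Bigr)\nu
+\Bigl(\frac1v-\frac1{p+v}\Bigr)\sigma_2^2
+\Bigl(\frac1v+\frac1{p_2}\Bigr)\lambda .
\end{align*}
Divide by $\omega$.
\end{proof}

Since $n_2\omega=r(r_B-r_A)$, the coefficients $\gamma_1,\dots,\gamma_5$ are exactly those of \cite{he}, where $v$ is called $v_{(4)}$ and $K_1-n_1-1$ is called $v_{(5)}$. The printed condition differs from \eqref{eq:criterion} in two places: it omits $\gamma_6\lambda$, and it has $r\Delta^2$ in place of $\Delta^2/r$. Because Theorem~\ref{thm:compare} is an equivalence, it covers every instance in which the printed conclusion is true.

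The comparison of generalization errors needs no further second moments.

\begin{corollary}
Write $(d_u,d_q)=\theta_2-(1-r)\theta_1$. Then
\[
G_{\FRO}-G_{\TUN}=F_{\FRO}-F_{\TUN}+(1-r_B)\langle d_u,u_2-u_1\rangle-(r_B-r_A)\langle d_q,q_2-q_1\rangle .
\]
\end{corollary}

\begin{proof}
Expanding the squares shows that $G-F$ equals $-\langle\E(\tilde\theta_2-\tilde\theta_1),\theta_2-\theta_1\rangle$ plus a term that does not depend on the rule. By Lemma~\ref{lem:update}, $\E\tilde\theta_1=(1-r)\theta_1$. The same lemma then gives the mean step $(0,(1-r_A)d_q)$ under Rule A and $(1-r_B)(d_u,d_q)$ under Rule B.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Implications on the Printed Criteria}\label{sec:implications}

The corrections can change both the choice of rule and the choice of trainable dimension. In the examples below, $u_1=u_2=0$, $\sigma_1=0$, and $q_1$ is the first coordinate vector.

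\subsection{Choice of Training Rule}

Take $p=1$, $p_1=p_2=3$, $n_1=2$, $n_2=1$ and $\sigma_2=0$. Then $r=1/2$ and $\lambda=c=1/18$. The condition printed in \cite[Theorem IV.6]{he} reads $\Delta^2/2<1$, so it predicts that freezing forgets less whenever $\Delta^2<2$. However, \eqref{eq:fro} and \eqref{eq:tun} give
\[
F_{\FRO}=\frac{\Delta^2}{3}-\frac5{54}\;>\;\frac{\Delta^2}{4}-\frac18=F_{\TUN}
\qquad\text{for every }\Delta .
\]
At $\Delta=0$ the targets are identical, and the failure is due to $\lambda$ alone. At $\Delta=1$ the printed theorem fails even if $\lambda$ is dropped, since Lemmas IV.3 and IV.5 of \cite{he} themselves give $F_{\FRO}=1/6>1/8=F_{\TUN}$. This second failure does not depend on how the model of \cite{he} is interpreted.

The missing term also matters in high dimension. For $p=p_1=p_2=n_1=5N$, $n_2=4N$ and $\Delta=\sigma_2=0$, the printed condition reads $0<1$. Yet $\lambda\to1/8$ and $\gamma_6\to24$ as $N\to\infty$, so \eqref{eq:criterion} fails for all large $N$.

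\subsection{Choice of Trainable Dimension}

Theorem IV.4 of \cite{he} is \eqref{eq:optimum} with $\xi_0,\eta_0$ in place of $\xi,\eta$. Its proof finds the stationary point of $\eta_0/(x-m)-\xi_0/x$, holding $\xi_0$ and $\eta_0$ constant. Identity \eqref{eq:square} is valid for any constants $\xi>\eta>0$, so it proves that algebraic claim too. The resulting point, however, need not be an extremum of the forgetting.

Take $K=10$, $n_1=5$, $n_2=1$, $q_2=q_1$ and $\sigma_2^2=1/8$. Then $\xi_0=1/2>\eta_0=1/8$, and the printed formula places an extremum at $p_2=4$. In fact $\kappa=c=5/216$, so
\[
\xi=\frac{58}{216}<\frac{67}{216}=\eta .
\]
By Theorem~\ref{thm:optimal}, forgetting decreases strictly over the whole range $3\le p_2\le9$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Three moments of a random angle determine the error of a minimum-norm update in every coordinate. Summing over coordinates gives the forgetting under both training rules. A completed square then gives the optimal trainable dimension, and a subtraction decides which rule forgets less. The two theorems of \cite{he} keep their general form, once the error exchanged between the blocks is included and the coefficient of the task distance is corrected. These results concern the linear model and do not bear on the neural network measurements reported there.

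\end{document}
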